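\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{How strongly can delayed integrators be coupled?\\ Graph-independent limits for simple synchronization protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Integrators with non-identical input delays are synchronized by the usual linear consensus protocol if the graph is strongly connected and, for each agent, the product of the delay and the weighted in-degree is below $1/2$. This constant is optimal for the worst networks, which says nothing about the best ones: when the delays differ, agents that would be unstable on their own can stabilize each other. We establish limits on this effect that hold for every graph, every number of agents and all positive delays. The network is unstable whenever the smallest product exceeds both an absolute constant and the cube of the ratio of the largest product to the smallest. With no restriction on this ratio, as a common gain increases, synchronization is first lost before the smallest product exceeds $2\cdot10^6$ (or $10$ on undirected graphs), and it can be regained only for a polynomially decaying fraction of gains. We do not claim that these constants are sharp. Examples show that all agents can exceed the single-agent limit $\pi/2$ simultaneously, and that all agents but one can be coupled arbitrarily strongly. We apply the results to a microscopic traffic flow model.
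\end{abstract}

\section{Introduction}

Diffusive coupling synchronizes passive agents regardless of its strength (Chopra and Spong, 2006). When passivity is lost, for instance because of an input delay, the strength starts to matter. Proskurnikov and Mazo (2017) proved that input-feedforward passive (IFP) agents with indices $\alpha_j$ synchronize over a strongly connected graph under the \emph{weak coupling} condition
\begin{equation}\label{eq.weak}
\alpha_jd_j<1/2\quad\forall j,
\end{equation}
where $d_j$ is the weighted in-degree of node $j$. Their result covers integrators with input delays $\alpha_j$, and hence the car-following model of Chandler et al.\ (1958) with non-identical drivers. Related conditions for delayed agents appear in (Tian and Liu, 2008; M\"unz et al., 2010). The passivity approach is developed further in (Li et al., 2019; Su et al., 2026).

The evidence that some condition like \eqref{eq.weak} is needed is of two kinds. First, for a \emph{common} delay $\alpha$ the network splits into scalar modes. It synchronizes exactly when the zero eigenvalue of the Laplacian is simple and
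\begin{equation}\label{eq.modal}
\alpha|\lambda|<\pi/2-|\arg\lambda|
\end{equation}
for every other eigenvalue $\lambda$; see (Olfati-Saber and Murray, 2004; Cepeda-Gomez, 2014) for this method. Long directed rings then show that $1/2$ cannot be increased in \eqref{eq.weak}. Moreover, the mean eigenvalue equals the mean degree, so no graph allows $\alpha d_j\ge\pi/2$ for all $j$. Second, there are exact margins for synchronization under \emph{all} delays from an interval (Bliman and Ferrari-Trecate, 2008). Their necessity is again shown by making the delays equal.

Neither argument applies to a given heterogeneous network, which has no such modal decomposition. This is more than a technical obstacle, since heterogeneity can promote synchrony (Nishikawa and Motter, 2016). As we show below, two agents with delays $1$ and $3$ synchronize up to $\alpha_jd_j=3\pi/4$, which no network with equal delays can achieve. A network of $N$ agents offers $N(N-1)$ weights to tune, and its delays may span any number of time scales. One may therefore suspect that large, well-designed networks need no weak coupling at all.

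In this paper, we prove converses to \eqref{eq.weak} for delayed integrators that apply to each network individually, with constants independent of its size, graph and delays. Theorem~\ref{thm.1} excludes synchronization when the products $\alpha_jd_j$ are large and not too different from each other. Theorems~\ref{thm.2} and~\ref{thm.3} allow arbitrary products and bound the set of common gains for which the network synchronizes. We are not aware of earlier bounds of this kind for non-identical delays. Our constants for general directed graphs are very large; the point is that they exist.

The main tool is an integral constraint on the characteristic determinant, in the spirit of Bode's integral for delayed plants (Freudenberg and Looze, 1987). We integrate with a power weight along a ray inside the right half-plane, a device familiar from the theory of entire functions (Levin, 1996). This is combined with bounds on the determinant from which the graph has disappeared. The power weight then removes the time scale of each agent, leaving a scalar inequality. The last two statements of Theorem~\ref{thm.3} rest instead on the conformal-mapping approach to gain margins (Tannenbaum, 1980) and the Schwarz lemma for the spectral radius (Globevnik, 1974); see also (Bercovici et al., 1991).

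\section{Preliminaries}

This section fixes the notation and describes the network.

\subsection{Graphs and Laplacians}

A weighted directed graph on $N\ge2$ nodes is given by a matrix $A=(a_{jk})$ with $a_{jk}\ge0$ and $a_{jj}=0$. Its in-degrees are $d_j=\sum_ka_{jk}$, and its Laplacian is $L=\diag(d_j)-A$. We assume that $d_j>0$ for all $j$, which holds for every strongly connected graph. The graph is \emph{reversible} if $p_ja_{jk}=p_ka_{kj}$ for some $p_1,\dots,p_N>0$ and all $j,k$. Undirected graphs are reversible, and so are bidirectional chains with arbitrary positive weights.

\subsection{Delayed agents and the critical gain}

Consider the agents and the protocol
\begin{equation}\label{eq.net}
\dot y_j(t)=u_j(t-\alpha_j),\qquad u_j(t)=\kappa\sum_{k=1}^Na_{jk}\bigl(y_k(t)-y_j(t)\bigr),
\end{equation}
where $\alpha_j>0$ are constant delays and $\kappa>0$ is a common gain. We take $y_j\in\mathbb R$, since vector outputs can be treated coordinatewise. Put
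\[
\theta_j=\alpha_jd_j,\qquad\theta_-=\min_j\theta_j,\qquad\theta_+=\max_j\theta_j,
\]
and let $\alpha_-$, $\alpha_+$ be the shortest and the longest delay. The characteristic function of \eqref{eq.net} is
\[
\chi(s)=\det\bigl(sI+\kappa\diag(e^{-\alpha_js})L\bigr).
\]

\begin{defn}
The network \emph{synchronizes} if $y_j(t)-y_k(t)\to0$ as $t\to\infty$ for all $j,k$ and all solutions. It is \emph{unstable} if $\chi$ has a zero in $\mathbb C_+=\{s:\re s>0\}$.
\end{defn}

A zero $s\ne0$ of $\chi$ gives a complex solution $e^{st}v$ with $Lv\ne0$. Hence a synchronizing network has no such zero with $\re s\ge0$, and an unstable network has a real solution along which some difference $y_j-y_k$ is unbounded. Conversely, the network synchronizes if $\chi(s)/s$ has no zeros with $\re s\ge0$, by the spectral theory of retarded equations (Hale and Verduyn Lunel, 1993, Ch.~7).

\begin{defn}
The \emph{critical gain} $\kappa^*$ is the supremum of all $\bar\kappa\ge0$ such that the network synchronizes for every $\kappa\in(0,\bar\kappa)$.
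\end{defn}

In these terms, the theorem of Proskurnikov and Mazo (2017) on delayed integrators gives
\begin{equation}\label{eq.pm}
\kappa^*\theta_+\ge1/2\quad\text{for every strongly connected graph.}
\end{equation}

\section{Main Results: Limits on the Coupling Strength}

The results below hold for any $N$, any positive delays and, unless stated otherwise, any graph with positive in-degrees. The proofs are collected in the Appendix.

\subsection{Instability of strongly coupled networks}

Our first result concerns a single value of the gain and assumes no robustness.

\begin{thm}\label{thm.1}
There is an absolute constant $\Theta$ such that the network \eqref{eq.net} is unstable whenever
\begin{equation}\label{eq.strong}
\kappa\theta_-\ge\max\bigl\{\Theta,\ (\theta_+/\theta_-)^3\bigr\}.
\end{equation}
\end{thm}

Condition \eqref{eq.weak} suggests the local tuning rule $\kappa d_j=\theta/\alpha_j$, with one number $\theta$ for all agents. For $\theta<1/2$ this rule succeeds on every strongly connected graph. By Theorem~\ref{thm.1}, for $\theta\ge\Theta$ it fails on every graph, however the delays are chosen and however each agent divides its gain among its neighbors. The constant $\Theta$ comes from a limiting argument, and we do not compute it.

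When the products differ widely, the second term in \eqref{eq.strong} dominates. The next theorem does without this term, at the price of a small exceptional set of gains.

\begin{thm}\label{thm.2}
Let $\mathcal K$ be the set of gains $\kappa$ for which \eqref{eq.net} is not unstable. For every $\kappa_0>0$,
\begin{equation}\label{eq.measure}
\frac{\operatorname{meas}\bigl(\mathcal K\cap[\kappa_0,2\kappa_0]\bigr)}{\kappa_0}\le23\,(\kappa_0\theta_-)^{-1/100}.
\end{equation}
\end{thm}

In particular, if a network must keep synchronizing when its common gain grows by up to a given percentage, then the coupling $\kappa\theta_j$ of some agent is bounded in terms of that percentage alone.

\begin{rem}\label{rem.ext}
Theorems~\ref{thm.1} and~\ref{thm.2} are proved, with the same constants, for the more general protocol
\[
u_j(t)=-\kappa b_jy_j(t)+\kappa\sum_ka_{jk}\bigl(y_k(t-\tau_{jk})-y_j(t)\bigr),\qquad b_j,\tau_{jk}\ge0.
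\]
Here $d_j=b_j+\sum_ka_{jk}$, and instability again means a characteristic root in $\mathbb C_+$. This covers communication delays and the error dynamics of reference-tracking synchronization.
\end{rem}

\subsection{Upper bounds on the critical gain}

We now turn to the direct counterpart of \eqref{eq.pm}.

\begin{thm}\label{thm.3}
The critical gain of the network \eqref{eq.net} obeys the following bounds.
\begin{enumerate}
\item[(1)] $\kappa^*\theta_-\le2\cdot10^6$.
\item[(2)] $\kappa^*\theta_-\le4e\,(\alpha_+/\alpha_-)^2$.
\item[(3)] If the graph is reversible, then $\kappa^*\theta_j<10$ for every agent $j$ with $\alpha_j=\alpha_-$.
\end{enumerate}
\end{thm}

Together with \eqref{eq.pm}, this shows that, for equal products, the weak coupling condition locates the critical gain of \emph{every} strongly connected network up to an absolute factor.

\begin{cor}
If the graph is strongly connected and $\theta_1=\dots=\theta_N=\theta$, then $1/2\le\kappa^*\theta\le2\cdot10^6$. If the graph is also reversible, then $1/2\le\kappa^*\theta<10$.
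\end{cor}

\subsection{Examples of mutual stabilization}

An agent whose neighbors are held fixed obeys $\dot y_j(t)=-\kappa d_jy_j(t-\alpha_j)+\mathrm{const}$, and is unstable when $\kappa\theta_j>\pi/2$. The following examples show that the theorems cannot be obtained by examining agents one at a time.

\medskip\noindent\textbf{Two agents, each unstable on its own}

\begin{prop}\label{prop.two}
Let $N=2$, $\alpha_1=1$, $\alpha_2=3$, $a_{12}=1$ and $a_{21}=c$.
\begin{enumerate}
\item[(1)] If $c=1/3$, then $\theta_1=\theta_2=1$ and $\kappa^*=3\pi/4$.
\item[(2)] If $c=0.35$, then $\theta_-=1$, and the network is unstable for $\kappa=2.2$ but synchronizes for $\kappa=2.5$.
\end{enumerate}
\end{prop}

These are instances of the well-studied scalar equation with two delays (Hale and Huang, 1993). The first shows that the constants in statements (1) and (3) of Theorem~\ref{thm.3} cannot be reduced below $3\pi/4$. The second shows that $\Theta>5/2$. It also shows that synchronization can return above the critical gain, so Theorem~\ref{thm.3} does not replace Theorems~\ref{thm.1} and~\ref{thm.2}.

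\medskip\noindent\textbf{One weakly coupled agent is enough}

\begin{prop}\label{prop.chain}
For any $N\ge2$ and $B>0$ there are a bidirectional chain and delays such that $\theta_j\ge B$ for $j=2,\dots,N$, and the network synchronizes for all $\kappa\in(0,1]$.
\end{prop}

Thus $\theta_-$ cannot be replaced in Theorems~\ref{thm.2} and~\ref{thm.3} by the arithmetic mean of the products, or even by the second smallest product.

\section{Limits on Drivers' Sensitivity in a Traffic Flow Model}

Consider $N$ vehicles on a circular road, obeying the model of Chandler et al.\ (1958) with individual reaction times $\alpha_j>0$ and sensitivities $\kappa K_j>0$:
\begin{equation}\label{eq.traffic}
\dot v_j(t)=\kappa K_j\bigl(v_{j-1}(t-\alpha_j)-v_j(t-\alpha_j)\bigr),\qquad v_0\equiv v_N.
\end{equation}
This is the network \eqref{eq.net} on a directed ring, with $\theta_j=\alpha_jK_j$. The ring is not reversible for $N\ge3$, yet a moderate bound holds for it too.

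\begin{cor}\label{cor.ring}
In the model \eqref{eq.traffic}, $\kappa^*\alpha_jK_j<20$ for every driver $j$ with the shortest reaction time.
\end{cor}

Hence the parameters of the quickest driver alone limit the critical gain, whatever the number, order and sensitivities of the others. Drivers who respond to several vehicles are covered by Theorems~\ref{thm.1}--\ref{thm.3}.

\section{Conclusions and Future Work}

Unequal delays let a network of integrators exceed the coupling limits valid for equal delays. If the products $\alpha_jd_j$ are comparable, or if a fixed gain margin is required, the smallest product can exceed the weak coupling bound only by a factor independent of the network.

Two questions remain open. We do not know whether the term $(\theta_+/\theta_-)^3$ can be removed from Theorem~\ref{thm.1}; by Theorem~\ref{thm.2}, any sequence of counterexamples would have vanishing gain margins. We also do not know the best constants. The supremum of $\kappa^*\theta_-$ lies between $3\pi/4$ and $10$ for reversible graphs, and between $3\pi/4$ and $2\cdot10^6$ in general.

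\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bercovici, H., Foias, C., and Tannenbaum, A. (1991). A spectral commutant lifting theorem. \emph{Trans. Amer. Math. Soc.}, 325, 741--763.

Bliman, P.-A. and Ferrari-Trecate, G. (2008). Average consensus problems in networks of agents with delayed communications. \emph{Automatica}, 44, 1985--1995.

Cepeda-Gomez, R. (2014). Finding the exact delay bound for consensus of linear multi-agent systems. arXiv:1410.6071.

Chandler, R., Herman, R., and Montroll, E. (1958). Traffic dynamics: studies in car following. \emph{Oper. Res.}, 6, 165--184.

Chopra, N. and Spong, M. (2006). Passivity-based control of multi-agent systems. In \emph{Advances in Robot Control}, 107--134. Springer.

Freudenberg, J. and Looze, D. (1987). A sensitivity tradeoff for plants with time delay. \emph{IEEE Trans. Autom. Control}, 32, 99--104.

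Globevnik, J. (1974). Schwarz's lemma for the spectral radius. \emph{Rev. Roumaine Math. Pures Appl.}, 19, 1009--1012.

Hale, J. and Huang, W. (1993). Global geometry of the stable regions for two delay differential equations. \emph{J. Math. Anal. Appl.}, 178, 344--362.

Hale, J. and Verduyn Lunel, S. (1993). \emph{Introduction to Functional Differential Equations}. Springer.

Levin, B.Ya. (1996). \emph{Lectures on Entire Functions}. Amer. Math. Soc.

Li, M., Su, L., and Chesi, G. (2019). Consensus of heterogeneous multi-agent systems with diffusive couplings via passivity indices. \emph{IEEE Control Syst. Lett.}, 3, 434--439.

M\"unz, U., Papachristodoulou, A., and Allg\"ower, F. (2010). Delay robustness in consensus problems. \emph{Automatica}, 46, 1252--1265.

Nishikawa, T. and Motter, A. (2016). Symmetric states requiring system asymmetry. \emph{Phys. Rev. Lett.}, 117, 114101.

Olfati-Saber, R. and Murray, R. (2004). Consensus problems in networks of agents with switching topology and time-delays. \emph{IEEE Trans. Autom. Control}, 49, 1520--1533.

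Proskurnikov, A.V. and Mazo Jr, M. (2017). Simple synchronization protocols for heterogeneous networks: beyond passivity (extended version). arXiv:1703.02937.

Su, Y., Khong, S.Z., and Su, L. (2026). Consensus in plug-and-play heterogeneous dynamical networks: a passivity compensation approach. arXiv:2603.14516.

Tannenbaum, A. (1980). Feedback stabilization of linear dynamical plants with uncertainty in the gain factor. \emph{Int. J. Control}, 32, 1--16.

Tian, Y.-P. and Liu, C.-L. (2008). Consensus of multi-agent systems with diverse input and communication delays. \emph{IEEE Trans. Autom. Control}, 53, 2122--2128.

Weyl, H. (1949). Inequalities between the two kinds of eigenvalues of a linear transformation. \emph{Proc. Nat. Acad. Sci. USA}, 35, 408--411.
\par\endgroup

\appendix
\section{Technical Proofs}

Throughout the Appendix, we write
\[
w_\theta(s)=\frac{\theta e^{-s}}{s},\qquad W_j(s)=\frac{d_je^{-\alpha_js}}{s}=w_{\theta_j}(\alpha_js),\qquad S_{jk}(s)=\frac{a_{jk}e^{-\tau_{jk}s}}{d_j},
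\]
\[
X(s)=\diag\bigl(W_j(s)\bigr)\bigl(I-S(s)\bigr),\qquad F_\kappa(s)=\det\bigl(I+\kappa X(s)\bigr).
\]
This includes the protocol of Remark~\ref{rem.ext}; for \eqref{eq.net} one has $b_j=\tau_{jk}=0$ and $F_\kappa=s^{-N}\chi$. The network is unstable exactly when $F_\kappa$ has a zero in $\mathbb C_+$. In this half-plane $S_{jj}=0$ and $\sum_k|S_{jk}|\le1$, and $S(r)$ is non-negative for real $r>0$. The eigenvalues of $X(s)$ are denoted by $\mu_k(s)$. Finally, $\Lambda(\theta)$ is the positive solution of $\Lambda e^\Lambda=\theta$, so that $w_\theta(\Lambda(\theta))=1$.

\subsection{Auxiliary lemmas}

The first two lemmas eliminate the graph. Put $U(w)=\frac12\ln(|1+w|^2+|w|^2)$.

\begin{lem}\label{lem.det}
For $\kappa>0$, $s\in\mathbb C_+$ and $r>0$ one has $F_\kappa(r)>0$ and
\[
\ln|F_\kappa(s)|\le\sum_jU\bigl(\kappa W_j(s)\bigr),\qquad\ln F_\kappa(r)\ge\frac12\sum_j\ln\bigl(1+2\kappa W_j(r)\bigr).
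\]
\end{lem}

\begin{proof}
The first bound is Hadamard's inequality for the rows of $I+\kappa X$.

For the second, let $x_j=\kappa W_j(r)>0$. The determinant is affine in each row of $S$. It therefore suffices to consider matrices $S$ in which row $j$ is either zero or a coordinate vector $e_k^\top$ with $k\ne j$. The strong components of the corresponding graph are single nodes and simple cycles of length at least two, and the determinant factors over them.

A single node contributes $1+x_j\ge z_j$, where $z_j=\sqrt{1+2x_j}$. A cycle, say on the nodes $1,\dots,m$, contributes $\prod_{j\le m}(1+x_j)-\prod_{j\le m}x_j$. Since $x_j^2+z_j^2=(1+x_j)^2$, the Cauchy--Schwarz inequality gives
\[
\prod_{j=1}^mx_j+\prod_{j=1}^mz_j\le(x_1x_2+z_1z_2)\prod_{j=3}^m(1+x_j)\le\prod_{j=1}^m(1+x_j).
\]
So the cycle contributes at least $\prod_{j\le m}z_j$.
\end{proof}

\begin{lem}\label{lem.weyl}
Let $\varphi(x)=\ln(1+cx)$ with $c>0$, or $\varphi(x)=x^{1/6}$. Then for $s\in\mathbb C_+$
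\[
\sum_k\varphi\bigl(|\mu_k(s)|\bigr)\le\sum_j\varphi\bigl(\sqrt2\,|W_j(s)|\bigr).
\]
\end{lem}

\begin{proof}
Let $H=(XX^*)^{1/2}$. The inequality of Weyl (1949) states that $\sum_k\varphi(|\mu_k|)\le\tr\varphi(H)$ whenever $\varphi$ is continuous and increasing, $\varphi(0)=0$ and $\varphi(e^x)$ is convex. Both our functions have these properties and are also concave. By Jensen's inequality, $\varphi(H)_{jj}\le\varphi(H_{jj})$. Finally, $H_{jj}^2\le(H^2)_{jj}=\sum_k|X_{jk}|^2\le2|W_j|^2$.
\end{proof}

The next lemma is the constraint imposed by the absence of unstable roots.

\begin{lem}\label{lem.ray}
Let $\gamma>1$ and $0<\phi<\pi/2$. Let $G$ be analytic in $\mathbb C_+$ and real on $(0,\infty)$. Suppose that, in the sector $0\le\arg s\le\phi$, it decays exponentially as $s\to\infty$ and is $O(1/|s|)$ as $s\to0$. Then
\begin{equation}\label{eq.ray}
\int_0^\infty\re G(re^{\imath\phi})\,r^{\gamma-1}dr=\cos(\gamma\phi)\int_0^\infty G(r)\,r^{\gamma-1}dr.
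\end{equation}
If the network is not unstable, this applies to $G=\ln F_\kappa$.
\end{lem}

\begin{proof}
By Cauchy's theorem, $G(s)s^{\gamma-1}$ has the same integral along both sides of the sector, because the small and large arcs contribute nothing in the limit. Multiplying by $e^{-\imath\gamma\phi}$ and taking real parts gives \eqref{eq.ray}.

If $F_\kappa$ has no zeros in $\mathbb C_+$, it has an analytic logarithm there that is real on $(0,\infty)$. In the sector, $F_\kappa-1$ decays exponentially, and hence so does this logarithm. Since $F_\kappa$ is meromorphic at the origin, $\ln F_\kappa=O(\ln(1/|s|))$ as $s\to0$.
\end{proof}

The last lemma involves only one agent.

\begin{lem}\label{lem.scalar}
There is $\Theta>e^{10}$ with the following property. If $\theta\ge\Theta$, $\frac35\le\gamma/\ln\theta\le\frac45$ and $\phi=2\pi/\gamma$, then $I_1(\theta,\gamma)<I_0(\theta,\gamma)$, where
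\[
I_1(\theta,\gamma)=\int_0^\infty U\bigl(w_\theta(re^{\imath\phi})\bigr)r^{\gamma-1}dr,\qquad
I_0(\theta,\gamma)=\frac12\int_0^\infty\ln\bigl(1+2w_\theta(r)\bigr)r^{\gamma-1}dr.
\]
\end{lem}

\begin{proof}
Otherwise $I_1\ge I_0$ along a sequence with $\theta\to\infty$ and $\gamma/\ln\theta\to\beta\in[\frac35,\frac45]$. Write $\Lambda=\Lambda(\theta)$. As $\Lambda/\ln\theta\to1$, we have $\gamma/\Lambda\to\beta$, $\Lambda\tan\phi\to2\pi/\beta$ and $(\cos\phi)^\gamma\to1$.

Substitute $r\cos\phi=\Lambda+x$, $x>-\Lambda$, in $I_1$. Then
\[
w_\theta(re^{\imath\phi})=\frac{e^{-x}\cos\phi}{1+x/\Lambda}\,e^{-\imath(\phi+(\Lambda+x)\tan\phi)},\qquad
r^{\gamma-1}dr=\frac{\Lambda^{\gamma-1}}{(\cos\phi)^\gamma}\Bigl(1+\frac x\Lambda\Bigr)^{\gamma-1}dx.
\]
For fixed $x$, the first expression tends to $e^{-x-2\pi\imath/\beta}$, and $(1+x/\Lambda)^{\gamma-1}\to e^{\beta x}$.

To pass to the limit, note that $|1+w|^2+|w|^2\ge1/2$. So $U$ is smooth on $\mathbb C$, vanishes at $0$ and grows logarithmically. Thus $|U(w)|\le C|w|^p$ for both $p=1$ and $p=1/2$, and
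\[
\bigl|U(w_\theta(re^{\imath\phi}))\bigr|\Bigl(1+\frac x\Lambda\Bigr)^{\gamma-1}\le Ce^{-px}\Bigl(1+\frac x\Lambda\Bigr)^{\gamma-1-p}\le C\exp\Bigl[\Bigl(\frac{\gamma-1-p}{\Lambda}-p\Bigr)x\Bigr].
\]
Taking $p=1$ for $x>0$ and $p=1/2$ for $x<0$, we eventually have the majorant $Ce^{-|x|/20}$. The same reasoning applies to $I_0$, with $r=\Lambda+x$. By dominated convergence,
\begin{align*}
\Lambda^{1-\gamma}I_1&\to\frac12\int_{\mathbb R}\ln\bigl(1+2e^{-x}\cos(2\pi/\beta)+2e^{-2x}\bigr)e^{\beta x}dx,\\
\Lambda^{1-\gamma}I_0&\to\frac12\int_{\mathbb R}\ln(1+2e^{-x})\,e^{\beta x}dx.
\end{align*}

Both limits are evaluated by the formula
\[
\int_{\mathbb R}\ln(1+\lambda e^{-x})\,e^{\beta x}dx=c_\beta\lambda^\beta,\qquad c_\beta=\frac{\pi}{\beta\sin\pi\beta},\quad|\arg\lambda|<\pi.
\]
For $\lambda>0$ it reduces to Euler's beta integral after integration by parts, and it extends to other $\lambda$ by analyticity. The second limit is therefore $c_\beta2^{\beta-1}$.

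For the first limit, observe that $2\pi/\beta\in[5\pi/2,10\pi/3]$, so $\cos(2\pi/\beta)\le0$. Hence $\cos(2\pi/\beta)=\sqrt2\cos\eta$ for some $\eta\in[\pi/2,3\pi/4]$. The argument of the logarithm equals $|1+\sqrt2e^{\imath\eta}e^{-x}|^2$, and the limit is $c_\beta2^{\beta/2}\cos\beta\eta$. But
\[
\cos\beta\eta\le\cos(3\pi/10)<0.59<2^{-7/10}\le2^{\beta/2-1}.
\]
The first limit is thus strictly smaller than the second, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.1}}

Absorb $\kappa$ into the weights, and take $\Theta$ from Lemma~\ref{lem.scalar}. Condition \eqref{eq.strong} becomes $\theta_-\ge\Theta$ and $\theta_+\le\theta_-^{4/3}$. Let $\gamma=\frac45\ln\theta_-$ and $\phi=2\pi/\gamma<\pi/2$. Then $\gamma/\ln\theta_j\in[\frac35,\frac45]$ for all $j$.

Suppose that the network is not unstable. Apply Lemmas~\ref{lem.det} and~\ref{lem.ray}, and change the variable to $\alpha_jr$ in the $j$th term. As $\cos\gamma\phi=1$, we obtain
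\[
\sum_j\alpha_j^{-\gamma}I_0(\theta_j,\gamma)\le\int_0^\infty\ln F_1(r)\,r^{\gamma-1}dr=\int_0^\infty\ln|F_1(re^{\imath\phi})|\,r^{\gamma-1}dr\le\sum_j\alpha_j^{-\gamma}I_1(\theta_j,\gamma).
\]
This contradicts Lemma~\ref{lem.scalar}.\qed

\subsection{Proof of Theorem~\ref{thm.2}}

Absorbing $\kappa_0$ into the weights, assume that $\kappa_0=1$. By Rouch\'e's theorem the unstable gains form an open set, so $E=\mathcal K\cap[1,2]$ is closed. Let $\delta$ be its measure. We may assume that $\delta>0$, and put $\ell=\ln(8e/\delta)$.

\emph{Step 1: averaging over the gain.} For every $\mu\in\mathbb C$,
\begin{equation}\label{eq.avg}
\frac1\delta\int_E\ln|1+\kappa\mu|\,d\kappa\ge-\ell\min\{1,4|\mu|\}.
\end{equation}
Indeed, if $|\mu|\le1/4$, the integrand is at least $\ln(1-2|\mu|)\ge-4|\mu|\ln2$. If $|\mu|\ge1/4$, it is at least $-\ln4+\ln|\kappa+\re(1/\mu)|$. The mean of the last logarithm over a set of measure $\delta$ is smallest for the interval centered at $-\re(1/\mu)$, where it equals $\ln(\delta/2)-1$. This proves \eqref{eq.avg}.

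For any $T>0$, concavity gives $\min\{1,x\}\le\ln(1+Tx)/\ln(1+T)$ for $x\ge0$. Summing \eqref{eq.avg} over the eigenvalues of $X(s)$ and using Lemma~\ref{lem.weyl}, we find
\begin{equation}\label{eq.avg2}
\frac1\delta\int_E\ln|F_\kappa(s)|\,d\kappa\ge-\frac{\ell}{\ln(1+T)}\sum_j\ln\bigl(1+4\sqrt2\,T|W_j(s)|\bigr).
\end{equation}

\emph{Step 2: integration along a ray.} Let $J(\theta)=\int_0^\infty\ln(1+w_\theta(r))r^3dr$. For $\kappa\in E$, Lemma~\ref{lem.ray} with $\gamma=4$, $\phi=\pi/4$ and Lemma~\ref{lem.det} give
\[
\int_0^\infty\ln|F_\kappa(re^{\imath\pi/4})|\,r^3dr=-\int_0^\infty\ln F_\kappa(r)\,r^3dr\le-\frac12\sum_j\alpha_j^{-4}J(2\theta_j).
\]
Average this over $E$. The integrations can be interchanged, since Lemma~\ref{lem.det} provides an integrable upper bound that is uniform in $\kappa\in[1,2]$. Now use \eqref{eq.avg2} and the identity $\sqrt2|w_\theta(re^{\imath\pi/4})|=w_\theta(r/\sqrt2)$ to get
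\begin{equation}\label{eq.JJ}
\ln(1+T)\sum_j\alpha_j^{-4}J(2\theta_j)\le8\ell\sum_j\alpha_j^{-4}J(4T\theta_j).
\end{equation}

\emph{Step 3: slow growth of $J$.} Put $R(\theta)=(20J(\theta))^{1/5}$. We claim that
\begin{equation}\label{eq.R}
R(\theta)\ge\Lambda(\theta),\qquad\theta R'(\theta)\le1.
\end{equation}
The first inequality holds because $\ln w_\theta(r)\ge\Lambda(\theta)-r$ for $r\le\Lambda(\theta)$.

For the second, let $g=w_\theta/(1+w_\theta)\in(0,1)$, and define $\rho>0$ by $\rho^4/4=\int_0^\infty g\,r^3dr=\theta J'(\theta)$. Integrating the inequality $(g-\mathbf 1_{[0,\rho]})(r-\rho)r^3\ge0$ gives $\int_0^\infty g\,r^4dr\ge\rho^5/5$. Integration by parts then yields
\[
J(\theta)=\frac14\int_0^\infty g\,(r^4+r^3)\,dr\ge\frac{\rho^5}{20}.
\]
Hence $\rho\le R$ and $\theta R'=4\theta J'/R^4=(\rho/R)^4\le1$.

\emph{Step 4: the choice of $T$.} Let $\Lambda=\Lambda(2\theta_-)$ and $2T=e^{\Lambda/4}$. By \eqref{eq.R},
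\[
R(4T\theta_j)\le R(2\theta_j)+\Lambda/4\le\tfrac54R(2\theta_j)\quad\forall j.
\]
So \eqref{eq.JJ} implies $\Lambda/4-\ln2\le8(5/4)^5\ell\le24.5\,\ell$. It follows that $\ell\ge\Lambda/98-0.03$ and $\delta\le22.42\,e^{-\Lambda/98}$. Finally, $\Lambda\le(49/e)e^{\Lambda/49}$ gives $\theta_-=\frac12\Lambda e^\Lambda\le9.1\,e^{100\Lambda/98}$. Therefore
\[
\delta\le22.42\,(9.1/\theta_-)^{1/100}\le23\,\theta_-^{-1/100},
\]
which is \eqref{eq.measure}.\qed

\subsection{Proof of Theorem~\ref{thm.3} and Corollary~\ref{cor.ring}}

We may assume that $\kappa^*>0$. Fix a gain below $\kappa^*$ and absorb it into the weights. It suffices to bound the resulting products $\theta_j$ by constants independent of this choice. Now $F_\kappa$ has no zeros in $\mathbb C_+$ for $0<\kappa\le1$. Equivalently, no eigenvalue $\mu_k(s)$, $s\in\mathbb C_+$, lies in $(-\infty,-1]$. By the holomorphic functional calculus, $\sum_k\Phi(\mu_k(s))$ is analytic in $\mathbb C_+$ for every $\Phi$ analytic outside this half-line. Note also that
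\begin{equation}\label{eq.decay}
|\mu_k(s)|\le Ce^{-\alpha_-\re s}/|s|,\qquad C=2\max_jd_j.
\end{equation}

\emph{Statement (1).} Take $\Phi(\mu)=\sqrt{1+\mu}-1$, with the principal root, and $G(s)=\sum_k\Phi(\mu_k(s))$. We have $|\Phi(\mu)|\le|\mu|$ and $\re\Phi(\mu)\ge-1$. Hence $\re\Phi(\mu)\ge-|\mu|^{1/6}$, and $G$ satisfies the assumptions of Lemma~\ref{lem.ray} by \eqref{eq.decay}. Since $\sqrt2|W_j(re^{\imath\pi/3})|\le W_j(r/2)$, Lemma~\ref{lem.weyl} gives
\begin{equation}\label{eq.G1}
\re G(re^{\imath\pi/3})\ge-\sum_jW_j(r/2)^{1/6}.
\end{equation}

On the real axis we use the representation
\[
\Phi(\mu)=\frac1{2\pi}\int_0^1\frac{\ln(1+\kappa\mu)}{\kappa^{3/2}\sqrt{1-\kappa}}\,d\kappa.
\]
Both sides vanish at $\mu=0$, and the substitution $\kappa=\sin^2t$ shows that their derivatives agree. Sum its real part over the eigenvalues of $X(r)$ and apply Lemma~\ref{lem.det} under the integral. This gives
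\begin{equation}\label{eq.G2}
G(r)\ge\frac12\sum_j\Phi\bigl(2W_j(r)\bigr)\ge\frac12\sum_j\Bigl[\bigl(2W_j(r)\bigr)^{1/2}-\bigl(2W_j(r)\bigr)^{1/6}\Bigr].
\end{equation}

One has $\int_0^\infty w_\theta(r)^p\,r\,dr=m_p\theta^p$ with $m_p=\Gamma(2-p)p^{p-2}$. In particular, $m_{1/2}=\sqrt{2\pi}$ and $m_{1/6}<25.2$. Insert \eqref{eq.G1} and \eqref{eq.G2} into \eqref{eq.ray} with $\gamma=2$ and $\phi=\pi/3$, where $\cos\gamma\phi=-1/2$:
\[
\frac14\sum_j\alpha_j^{-2}\Bigl[m_{1/2}(2\theta_j)^{1/2}-m_{1/6}(2\theta_j)^{1/6}\Bigr]\le4m_{1/6}\sum_j\alpha_j^{-2}\theta_j^{1/6}.
\]
For at least one $j$, therefore, $\frac12\sqrt\pi\,\theta_j^{1/3}\le(4+2^{1/6}/4)m_{1/6}<108$. Thus $\theta_j<2\cdot10^6$.

\emph{A bound on the spectral radius.} Let
\[
\psi(\mu)=\frac{\sqrt{1+\mu}-1}{\sqrt{1+\mu}+1},\qquad\text{so that}\quad|\psi|<1,\quad|\psi|\le|\mu|,\quad\mu=\frac{4\psi}{(1-\psi)^2}.
\]
For $n\ge1$ consider the analytic function $g_n(s)=e^{n\alpha_-s}\sum_k\psi(\mu_k(s))^n$. It satisfies $|g_n(s)|\le Ne^{n\alpha_-\re s}$, and by \eqref{eq.decay} it is bounded for $\re s\ge1$. So it is bounded in $\mathbb C_+$, and the Phragm\'en--Lindel\"of principle gives $|g_n|\le N$ there.

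For any complex numbers $z_k$ one has $\limsup_n|\sum_kz_k^n|^{1/n}=\max_k|z_k|$. Consequently $|\psi(\mu_k(r))|\le e^{-\alpha_-r}$, and
\begin{equation}\label{eq.rho}
\max_k|\mu_k(r)|\le\frac{4e^{-\alpha_-r}}{(1-e^{-\alpha_-r})^2}\le\frac4{(\alpha_-r)^2}\qquad\forall r>0.
\end{equation}

\emph{Statement (2).} At $r=1/\alpha_+$, every diagonal entry $W_j(r)$ of $X(r)$ is at least $\theta_-/e$. So is the mean eigenvalue, and \eqref{eq.rho} gives $\theta_-\le4e(\alpha_+/\alpha_-)^2$.

\emph{Statement (3).} For a reversible graph, $X(r)$ is the product of a positive diagonal matrix and a symmetric one. It is thus similar to a symmetric matrix with the same diagonal, and $\max_k|\mu_k(r)|\ge W_j(r)$ for all $j$. If $\alpha_j=\alpha_-$, then \eqref{eq.rho} at $r=5/(4\alpha_-)$ gives
\[
\theta_j\le\frac5{(1-e^{-5/4})^2}<9.9.
\]

\emph{Corollary~\ref{cor.ring}.} For a directed ring, the characteristic polynomial of $X(r)$ differs by a constant from $P(\mu)=\prod_j(\mu-W_j(r))$. Let $x_1\ge x_2>0$ be the two largest roots of $P$. If $x_1=x_2$, then $\xi=x_1$ is a zero of $P'$. Otherwise $P'$ has a zero $\xi\in(x_2,x_1)$, and $P'(\xi)/P(\xi)=0$ implies $1/(x_1-\xi)\ge1/(\xi-x_2)$. In both cases $\xi\ge x_1/2$.

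By the Gauss--Lucas theorem, $\xi$ lies in the convex hull of the eigenvalues. Hence $\max_k|\mu_k(r)|\ge\frac12\max_jW_j(r)$, and the preceding computation gives $\theta_j<19.8$ when $\alpha_j=\alpha_-$.\qed

\subsection{Proof of Proposition~\ref{prop.two}}

Here $\chi(s)/s=s+\kappa(e^{-s}+ce^{-3s})$. This function does not vanish at $0$, and by \eqref{eq.pm} it has no zeros with $\re s\ge0$ for small $\kappa$. Any such zero satisfies $|s|\le\kappa(1+c)$, so their number can change only through the imaginary axis. The point $\imath\omega$, $\omega>0$, is a zero exactly when
\[
C(\omega):=\cos\omega\,(1-3c+4c\cos^2\omega)=0,\qquad\omega=\kappa(\sin\omega+c\sin3\omega).
\]

If $c=1/3$, then $\cos\omega=0$ and $|\sin\omega+c\sin3\omega|=2/3$. The smallest possible gain is $\kappa=3\pi/4$, attained at $\omega=\pi/2$. This proves (1).

If $c=0.35$, the first three positive zeros of $C$ are $\omega_1=\arccos(1/\sqrt{28})=1.380\ldots$, $\pi/2$ and $\pi-\omega_1$. The first two correspond to the gains
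\[
\kappa_1=\frac{\omega_1}{0.7\sin\omega_1}=2.008\ldots,\qquad\kappa_2=\frac{\pi}{1.3}=2.416\ldots.
\]
At every zero of $C$ one has $|\sin\omega+c\sin3\omega|\le0.7$. All other crossings therefore need $\kappa\ge(\pi-\omega_1)/0.7>2.5$.

To find the directions of crossing, let $V(s)=(e^{-s}+ce^{-3s})/s$. The zeros satisfy $V(s)=-1/\kappa$, so $ds/d\kappa=1/(\kappa^2V'(s))$. Since $\operatorname{Im}V(\imath\omega)=-C(\omega)/\omega$, at a crossing we have $\re V'(\imath\omega)=-C'(\omega)/\omega$. Now $C'(\omega_1)<0<C'(\pi/2)$. One conjugate pair thus enters $\mathbb C_+$ at $\kappa_1$, and one leaves at $\kappa_2$. This proves (2).\qed

\subsection{Proof of Proposition~\ref{prop.chain}}

After a change of time scale, the network with gain $\kappa$ becomes the network with gain $1$ and delays $\kappa\alpha_j$. For a chain of $n$ agents, write $z_j=e^{-\kappa\alpha_js}$ and
\[
\det\bigl(sI+\diag(z_j)L\bigr)=s\,q_n(s,\kappa).
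\]
We build the chain inductively so that $q_n\ne0$ on the set $D=\{(s,\kappa):\re s\ge0,\ 0\le\kappa\le1\}$. We start from one isolated agent with $\alpha_1=1$, for which $q_1=1$.

Given a chain of $n$ agents, let $m_n(s,\kappa)$ be the minor of $sI+\diag(z_j)L$ obtained by deleting the last row and column, with $m_1=1$. The function $h=z_nm_n/q_n$ is bounded on $D$, because $m_n$ and $q_n$ are both asymptotic to $s^{n-1}$ there. It is analytic and bounded near $s=0$, uniformly in $\kappa$. Its value $\rho=h(0,\kappa)$ is the ratio of one principal minor of $L$ of order $n-1$ to the sum of all such minors. So $\rho$ is independent of $\kappa$, and it is positive by the matrix-tree theorem. Hence $|h-\rho|\le M|s|$ on $D$ for some $M>0$.

Attach a new agent with the weights $a_{n,n+1}=b=1/(2M)$ and $a_{n+1,n}=d=b\rho/3$. Expanding the determinant gives
\[
s\,q_{n+1}=(sq_n+bz_nm_n)(s+dz_{n+1})-bdz_nz_{n+1}m_n=s\,q_n\,(s+bh+dz_{n+1}).
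\]
The last factor does not vanish on $D$, whatever the delay $\alpha_{n+1}$, because
\[
|s+b\rho|\ge\tfrac12|s|+\tfrac12b\rho>b|h-\rho|+d.
\]
Choose $\alpha_{n+1}=B/d$, so that $\theta_{n+1}=B$. Later steps can only increase this product, and the chain obtained after $N-1$ steps has the required properties.\qed

\end{document}
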